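\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Discrete time mean-field games of stopping with general common noise: strong equilibria for ordered or quasi-analytic scalar states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumitrescu, Leutscher and Tankov proved that discrete time mean-field games of optimal stopping have an equilibrium adapted to the common noise when this noise takes finitely many values and the horizon is finite. We allow a common noise with an arbitrary law on a Polish space, and a finite or discounted infinite horizon. The mean field enters only through the rewards, which are bounded and continuous in it but need not be monotone in it. We prove that an exact equilibrium adapted to the common noise exists for a one-dimensional private state in two cases. In the first, the state space is compact and the data are continuous and monotone in the state. In the second, the data are quasi-analytic in the state, and a dominant action exists at some state and at all states outside a compact interval. The second case covers Gaussian private shocks, and its equilibria use strict stopping times when the state has no atoms. Its hypotheses are sharp: existence fails in every Denjoy--Carleman class that is not quasi-analytic, and it fails for analytic data in dimension two or without the dominance condition.
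\end{abstract}

\textbf{Key words}: mean-field games, optimal stopping, common noise, strong equilibrium, purification, quasi-analytic classes

\textbf{MSC Classification}: 91A16, 91A55, 60G40, 26E10

\section{Introduction}

A firm deciding when to close a plant, or when to build one, faces shocks that hit its whole sector: carbon prices, demand, fuel costs, news about future policy. Such shocks are usually given continuous distributions. In a mean-field game (MFG) describing the sector, one would like the state of the industry to be a function of their history. An equilibrium with this property is called \emph{strong}. A weak equilibrium may also depend on public randomness that was not part of the model.

Dumitrescu, Leutscher and Tankov \cite{DLT} proved that discrete time MFGs of optimal stopping have strong equilibria, in randomized stopping times, when the horizon is finite and the common noise takes finitely many values. Finiteness makes the set of adapted flows of measures compact. This compactness is lost as soon as one shock has a density.

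The purpose of this paper is to remove the restriction on the noise when the private state is a real number. Throughout, time is discrete, the horizon is finite or discounted infinite, the rewards are bounded and continuous in the mean field, and the state dynamics do not depend on the mean field. The interaction may mix competition and complementarity in any way. Our main result, Theorem \ref{main}, gives an exact strong equilibrium for a common noise with \emph{arbitrary law on a Polish space}. It requires the set of active states to have finitely many components, each of them finite or of one of the following kinds.
\begin{itemize}
\item A compact ordered population, on which the transitions are Feller and stochastically monotone and the gain from waiting one period is continuous and monotone in the private state.
\item An interval on which the rewards and transition probabilities are quasi-analytic in the private state, for instance analytic. At least one state, and every state outside a compact subinterval, must have a dominant action. No monotonicity of any kind is needed here.
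\end{itemize}
If the state has no atoms, and the monotonicity in the first case is strict, the equilibrium is in strict stopping times. When the noise is conditionally discrete, the theorem holds on any Polish state space without these conditions, so it contains the existence theorem of \cite{DLT}.

Theorem \ref{sharp} shows that the conditions in the second case are sharp. A Denjoy--Carleman class guarantees existence if and only if it is quasi-analytic. Even for analytic data, existence fails if the interval is replaced by a square, or if no state has a dominant action. The counterexamples have two decision dates, one uniform shock and one additional isolated state.

The proof starts from an equilibrium with a public lottery which is never drawn at an atom of the noise. We then replace the lottery, one date at a time, by a function of the noise. Lyapunov's convexity theorem allows this while preserving finitely many expectations. It does not allow us to preserve the continuation values of a continuum of states, since it is false in infinite dimension \cite[Chapter IX]{DU}. We therefore let the values change, and preserve only the \emph{sign} of the advantage of continuing over stopping. Under our assumptions finitely many linear conditions suffice to fix this sign. Once the signs are fixed, dynamic programming is linear, so the conditions coming from all earlier dates can be imposed together.

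\paragraph{Literature review} The linear programming (LP) approach to MFGs of stopping comes from \cite{BDT} and was applied to electricity markets in \cite{ADT,DLT}. Weak equilibria with common noise were constructed by Carmona, Delarue and Lacker \cite{CDL16,CDL17} by discretizing the noise and passing to the limit. Proposition \ref{lottery} follows their scheme, with an added device for the atoms. The paper \cite{CDL16} also shows that strong solutions need not exist in continuous time control games.

Apart from \cite{DLT}, the closest existence result is that of Ferrari and Pajola \cite{FP}, who build on \cite{HTZ}. They obtain strong randomized equilibria in continuous time when the common noise is generated by a countable partition. For richer noise, strong equilibria are known under strategic complementarity \cite{CDL17,DFFN,HTZ,FP} and, in control games, under Lasry--Lions monotonicity \cite{CDL16,BHYY}. Tangpi and Wang \cite{TW} treat interaction through the law conditioned on the current value of the noise only, and \cite{DGT} constructs approximate strong equilibria for fast ergodic noise. These papers work in continuous time, which we do not treat. Bergin and Bernhardt \cite{BB92,BB91} give existence theorems for anonymous sequential games with aggregate shocks, including general shock spaces, in their own framework. For the games studied here, Theorem \ref{sharp} shows that joint continuity of the data in the state, the shock and the current distribution is not enough.

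The idea of removing a public lottery by Lyapunov's theorem comes from games with finitely many players. Harris, Reny and Robson \cite{HRR} showed that public randomization can be needed for existence. He and Sun \cite{HS} and Barelli and Duggan \cite{BD} dispensed with it when Nature's moves are atomless, and Proposition \ref{remove} is modelled on the decorrelation of \cite{BD}. In those papers the payoff vector is finite-dimensional and can be preserved exactly. Describing monotone strategies by cutoffs is also classical \cite{Athey,Hop}. What is new here, as far as we know, is purification for a continuum of states by preservation of signs, together with the existence theorem and the regularity threshold that it yields.

Section \ref{theory} contains the existence theorem and the approximation of $N$-player games. Section \ref{applications} gives two applications and Section \ref{counter} the counterexamples. A parametrized form of Lyapunov's theorem is proved in the Appendix.

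\paragraph{Notation.} We write $\N=\{0,1,\dots\}$ and $\langle\varphi,m\rangle=\int\varphi\,dm$. The space $\mathcal P^{sub}(E)$ of subprobability measures carries the weak topology. All kernels are Borel. We use two selection theorems for Borel subsets of a product of Polish spaces \cite[Theorems 18.1 and 18.10]{Kec}. If almost every section is nonempty, for a given probability, there is a Borel map selecting from almost every section (Jankov--von Neumann). If all sections are countable, the set is a countable union of Borel graphs (Lusin--Novikov). A Borel map into $L^1$ or $L^2$ of a cube is identified with a jointly Borel version, obtained as a limit of dyadic averages.

\section{Optimal stopping MFGs with general common noise}\label{theory}

\subsection{Probabilistic framework}

Let $T\in\{1,2,\dots\}\cup\{\infty\}$, let $E$ and $H$ be Polish spaces, and let $D\subset E$ be nonempty and closed. An agent must stop on leaving $D$ and at date $T$. We therefore put $D_t=D$ for $t<T$ and $D_t=\emptyset$ for $t\ge T$. Dates range over $\N$. If $T<\infty$, the noise and the state are frozen after $T$, and later rewards are zero.

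The common noise is any $H$-valued process $Z$, with history $U_t=(Z_0,\dots,Z_t)$. We fix a regular conditional law $Q_t(u;dz)$ of $Z_t$ given $U_{t-1}=u$, with $Q_0$ the law of $Z_0$. We write $\E_t$ for integration over the coordinates after date $t$ against these kernels. This is a version of the conditional expectation defined at every history.

Given the noise, the private state $X$ is a Markov chain with initial law $m_0^*(U_0;dx)$ and transitions $\pi_t(x,U_t;dx')$. We abbreviate $\int\varphi(x')\pi_t(x,u;dx')$ to $\pi_t\varphi(x)$. We realize the chain as
\[
X_0=\Xi_0(U_0,\xi_0),\qquad X_t=\Xi_t(X_{t-1},U_t,\xi_t),
\]
where the $\Xi_t$ are Borel and the $\xi_t$ are independent uniform variables on $[0,1]$, independent of $Z$. Thus $X_t=X_t(U_t,\xi)$ for a Borel function involving only $\xi_0,\dots,\xi_t$. Several populations are covered by taking for $E$ a disjoint union.

The mean field at a given date is a pair $\nu=(m,\mu)$ in $\mathcal M=\mathcal P^{sub}(D)\times\mathcal P^{sub}(E)$. Here $m$ describes the agents who continue and $\mu$ those who stop. The former receive $f_t$ and the latter $g_t$.

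\begin{assumption}\label{A1}
The functions $f_t,g_t:E\times H^{t+1}\times\mathcal M\to\R$ are Borel and continuous in their last argument. There are $C>0$ and $\beta\in(0,1)$ with $|f_t|+|g_t|\le C\beta^t$.
\end{assumption}

For $T<\infty$ the last condition just means that the rewards are bounded. Assumption \ref{A1} is in force throughout, and we put $C_1=C/(1-\beta)$.

\subsection{Occupation measures and the advantage function}

A \emph{flow} is a sequence of Borel maps $\nu_t=(m_t,\mu_t):H^{t+1}\to\mathcal M$.

\begin{definition}\label{defeq}
Let $\mathcal R$ be the set of flows such that, almost surely and for all $t$,
\begin{equation}\label{constraint}
m_t(E\setminus D_t)=0,\qquad m_t+\mu_t=\rho_t,
\end{equation}
where $\rho_0=m_0^*(U_0)$ and $\rho_t=\int\pi_t(x,U_t;\cdot)\,m_{t-1}(dx)$. Put
\[
\Gamma[\nu](\nu')=\sum_{t\ge0}\E\big[\langle f_t(\cdot,U_t,\nu_t),m'_t\rangle+\langle g_t(\cdot,U_t,\nu_t),\mu'_t\rangle\big].
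\]
A \emph{strong equilibrium} is a flow $\nu\in\mathcal R$ which maximizes $\Gamma[\nu]$ over $\mathcal R$.
\end{definition}

In the setting of \cite{DLT} this is their LP MFG Nash equilibrium: their constraint, tested on functions supported at one date, is \eqref{constraint}. A stopping time $\tau\le\inf\{t:X_t\notin D_t\}$ generates an element of $\mathcal R$ through
\begin{equation}\label{occupation}
m_t(B)=\PP(X_t\in B,\ t<\tau\mid U_t),\qquad \mu_t(B)=\PP(X_t\in B,\ t=\tau\mid U_t).
\end{equation}
Conversely, an element of $\mathcal R$ is generated by the randomized rule that continues with probability $(dm_t/d\rho_t)(X_t)$.

For any flow $\nu$, define the \emph{value} $v_t(u,x)$ and the \emph{advantage} $h_t(u,x)$ by
\begin{equation}\label{DP}
h_t=f_t-g_t+\E_t[\pi_{t+1}v_{t+1}],\qquad v_t=g_t+\one_{D_t}h_t^+,
\end{equation}
with the rewards evaluated at $\nu_t(u)$. The map $v_{t+1}\mapsto v_t$ is $1$-Lipschitz in the supremum norm. Hence \eqref{DP} has exactly one solution with $\|v_t\|_\infty\to0$, the uniform limit of the solutions started from $v_n=0$. It is Borel, and $|v_t|\le C_1\beta^t$.

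\begin{lemma}\label{verification}
For every flow $\nu$ and every $\nu'\in\mathcal R$,
\begin{equation}\label{gap}
\Gamma[\nu](\nu')=\E\langle v_0,\rho_0\rangle-\sum_{t\ge0}\E\big[\langle h_t^-,m'_t\rangle+\langle\one_{D_t}h_t^+,\mu'_t\rangle\big].
\end{equation}
A flow $\nu\in\mathcal R$ is a strong equilibrium if and only if, almost surely and for all $t$,
\begin{equation}\label{slack}
m_t(\{h_t<0\})=0,\qquad \mu_t(D_t\cap\{h_t>0\})=0.
\end{equation}
\end{lemma}

\begin{proof}
On $D_t$ we have $v_t=f_t+h_t^-+\E_t[\pi_{t+1}v_{t+1}]$. Integrate this against $m'_t$, and the second identity of \eqref{DP} against $\mu'_t$. By \eqref{constraint},
\[
\E\langle v_t,\rho'_t\rangle=\E\big[\langle f_t+h_t^-,m'_t\rangle+\langle g_t+\one_{D_t}h_t^+,\mu'_t\rangle\big]+\E\langle v_{t+1},\rho'_{t+1}\rangle.
\]
Summing gives \eqref{gap}. The series in \eqref{gap} is nonnegative, and it vanishes for the flow that continues exactly on $D_t\cap\{h_t>0\}$. This proves the second claim.
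\end{proof}

\subsection{Conditions on the private state}

The gain from waiting exactly one period is
\[
\ell_t(x,u,z,\nu,\nu')=f_t(x,u,\nu)-g_t(x,u,\nu)+\int g_{t+1}(x',(u,z),\nu')\,\pi_{t+1}(x,(u,z);dx'),
\]
for $\nu,\nu'\in\mathcal M$. With $\ell_t$ evaluated along the flow, \eqref{DP} becomes
\begin{equation}\label{DPh}
h_t=\E_t\big[\ell_t+\pi_{t+1}(\one_{D_{t+1}}h_{t+1}^+)\big].
\end{equation}
This recursion is monotone and $1$-Lipschitz, and $h$ is the uniform limit of its solutions started from $h_n=0$. Define $\underline h$ and $\overline h$ in the same way, with $\ell_t$ replaced by its infimum and its supremum over $(\nu,\nu')$. These are Borel, by continuity and separability, and $\underline h_t\le h_t\le\overline h_t$ for every flow.

We call $x\in D$ \emph{decided at $(t,u)$} if $\underline h_t(u,x)>0$ or $\overline h_t(u,x)<0$. At such a state one action is strictly better whatever the population does. For example, $x$ is decided if $\ell_t(x,u,\cdot)$ is bounded below by a positive constant. This sufficient condition does not involve the law of $Z$.

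A \emph{weight} is a positive sequence $(M_n)$ with $M_0=1$ and $M_n^2\le M_{n-1}M_{n+1}$. It is \emph{quasi-analytic} if $\sum_nM_n/M_{n+1}=\infty$. The main example is $M_n=n!$, which corresponds to analytic functions. For a quasi-analytic weight, the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor} states the following: a smooth function on a compact interval which satisfies $|\varphi^{(n)}|\le A^{n+1}M_n$ for some $A$ and all $n$, and vanishes to infinite order at one point, is zero.

\begin{assumption}\label{A2}
A weight $(M_n)$ is given, and $D$ is a finite disjoint union of Borel sets, called components. Each component $D'$ is of one of the following types.
\begin{enumerate}[(1)]
\item \emph{Finite.} $D'$ is a finite set.
\item \emph{Ordered.} $D'$ is identified with a compact subset of $[-\infty,\infty]$. For $t<T$ and all values of the other arguments:
\begin{enumerate}[(a)]
\item $\pi_{t+1}(x,\cdot\,;D')=1$ for $x\in D'$;
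\item $\pi_{t+1}\varphi$ is continuous and nondecreasing on $D'$ whenever $\varphi$ is;
\item $\ell_t$ is continuous and nondecreasing in $x\in D'$.
\end{enumerate}
\item \emph{Smooth.} $D'$ is identified with a closed interval of $\R$. For $t<T$ there is a Borel map $A_t:H^{t+1}\to\N$ such that, for every $u$, with $A=A_t(u)$, the interval $J=D'\cap[-A,A]$ has nonempty interior and:
\begin{enumerate}[(a)]
\item for all $\nu$, $z$ and Borel $\varphi:E\to[-1,1]$, the functions $(f_t-g_t)(\cdot,u,\nu)$ and $\int\varphi(x')\pi_{t+1}(\cdot,(u,z);dx')$ are smooth on $J$, with $n$-th derivative bounded by $A^{n+1}M_n$ for every $n$;
\item $J$ contains a state decided at $(t,u)$, and all states of $D'\setminus J$ are decided at $(t,u)$.
\end{enumerate}
\end{enumerate}
\end{assumption}

The order in (2) concerns the private state only, not the mean field. If a smooth component is compact, one can take $J=D'$, and (3b) asks for a single decided state.

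\subsection{Equilibria with a public lottery}

Let $\mathcal Y_t$ be Polish spaces and $\Theta_t=\prod_{s\le t}(H\times\mathcal Y_s)$, with $\Theta_{-1}$ a point. We write $\theta_t$ for an element of $\Theta_t$, and $u_t\in H^{t+1}$ for its noise coordinates.

\begin{definition}
A \emph{lottery} is a sequence $\Lambda$ of kernels $\Lambda_t$ from $\Theta_{t-1}\times H$ to $\mathcal Y_t$. It is \emph{tame} if $\Lambda_t(\theta_{t-1},z)$ is a Dirac mass whenever $t\ge1$ and $Q_t(u_{t-1};\{z\})>0$. Let $\PP^\Lambda$ be the law of the process $(Z_t,Y_t)$ with transitions $Q_t(u_{t-1};dz)\Lambda_t(\theta_{t-1},z;dy)$. A \emph{$\Lambda$-equilibrium} is an equilibrium, in the sense of Definition \ref{defeq}, of the game with common noise $(Z,Y)$ and unchanged data.
\end{definition}

In this game flows, values and advantages are functions of $\theta_t$. Lemma \ref{verification} and \eqref{DPh} apply to it. The bounds $\underline h_t(u_t,\cdot)\le h_t(\theta_t,\cdot)\le\overline h_t(u_t,\cdot)$ remain valid, since neither the data nor $Q$ depend on $Y$.

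\begin{proposition}\label{lottery}
Under Assumption \ref{A1}, there exist a tame lottery $\Lambda$ and a $\Lambda$-equilibrium.
\end{proposition}

\begin{proof}
\emph{Step 1: removing forced stopping.} Consider the game in which continuing is always allowed, the rewards are evaluated at $(m|_D,\mu)$, and $f_t$ is replaced by $-3C_1\beta^t$ outside $D_t$. For any flow, the values of the original game at $(m|_D,\mu)$ also solve the recursion of the new game. Indeed, the new advantage equals $h_t$ on $D_t$, and is at most $(-3C_1+C+C_1\beta)\beta^t<0$ elsewhere. Lemma \ref{verification}, which uses no continuity, shows that a $\Lambda$-equilibrium of the new game is one of the original game.

We may thus assume $D_t=E$ for all $t$, after enlarging $C$ and $C_1$. The new rewards are continuous along sequences $(m^n,\mu^n)$ that converge on every Borel set. This is the only continuity used below.

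\emph{Step 2: survival probabilities.} Let $L_t=L^2([0,1]^{t+1})$, viewed as a subspace of $L_{t+1}$. Let $K_t$ be the set of its $[0,1]$-valued elements, with the weak topology. It is convex, compact and metrizable. Let $\mathcal S_t$ be the compact set of $s=(s_0,\dots,s_t)\in\prod_{r\le t}K_r$ with $s_0\ge\dots\ge s_t$, and put $s_{-1}=1$. Define $\nu_t(u,s)$ by
\[
m_t(u,s)(B)=\int s_t\one_B(X_t(u,\xi))\,d\xi,\qquad \mu_t(u,s)(B)=\int(s_{t-1}-s_t)\one_B(X_t(u,\xi))\,d\xi.
\]
These quantities are continuous in $s$ for every Borel set $B$. By dominated convergence, the maps
\[
F_t(u,s)=f_t(X_t(u,\cdot),u,\nu_t(u,s)),\qquad G_t(u,s)=g_t(X_t(u,\cdot),u,\nu_t(u,s))
\]
are continuous from $\mathcal S_t$ to $L_t$ with its \emph{norm} topology. They are Borel in $u$.

A \emph{strategy} is a nonincreasing sequence $S$ in which $S_t$ is a $K_t$-valued Borel function of the history at date $t$. Since $S_{t-1}$ and $X_{t-1}$ do not involve $\xi_t$, the flow $\nu_t(U_t,S)$ satisfies \eqref{constraint}. Writing strategies in place of their flows, we have
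\begin{equation}\label{payoff}
\Gamma[S](S')=\E\sum_{t\ge0}\int\big(S'_tF_t(U_t,S)+(S'_{t-1}-S'_t)G_t(U_t,S)\big)\,d\xi.
\end{equation}
For each noise path, the series converges uniformly and is jointly continuous in the values of $S$ and $S'$. This is because each term pairs a weakly convergent factor with a norm convergent one.

\emph{Step 3: approximate equilibria without a lottery.} We claim that for every $\varepsilon>0$ there is a strategy $S$ with $\Gamma[S](S')\le\Gamma[S](S)+\varepsilon$ for all strategies $S'$.

Fix $n\ge1$ and $\eta>0$, and put $R_t=\sum_{r<t}F_r+G_t$, so that $|R_t|\le C_1$. Then $R_t(U_t,\cdot)$ is a bounded random element of the separable Banach space $C(\mathcal S_t;L_t)$. In the order $t=n,n-1,\dots,0$, choose a finite-valued Borel function $c_t$ of $U_t$, and functions $\bar R_t$ and $\bar q_t$, such that
\begin{equation}\label{labels}
\E\|R_t(U_t,\cdot)-\bar R_t(c_t)\|\le\eta,\qquad \sum_c\big|\PP(c_{t+1}=c\mid U_t)-\bar q_t(c_t,c)\big|\le\eta.
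\end{equation}
The second condition is imposed for $t<n$. It can be met because $c_{t+1}$ has already been chosen, and its conditional law lies in a finite-dimensional simplex.

Let $\Sigma$ be the set of strategies with $S_t$ a function of $(c_0,\dots,c_t)$ and $S_t=0$ for $t\ge n$. It is a nonempty closed convex subset of a finite product of the sets $K_t$. On $\Sigma\times\Sigma$ the payoff \eqref{payoff} is continuous, and it is affine in $S'$. The best response map therefore has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, some $S\in\Sigma$ maximizes $\Gamma[S]$ over $\Sigma$.

Now view $R_t=R_t(U_t,S)(\xi)$ as a real random variable, and put
\[
\mathcal F_t=\sigma(U_t,\xi_0,\dots,\xi_t),\qquad \mathcal G_t=\sigma(c_0,\dots,c_t,\xi_0,\dots,\xi_t).
\]
On $\{0,\dots,n\}$, let $V$ be the Snell envelope of $R_t$ in $(\mathcal F_t)$, and $W$ that of $\E[R_t\mid\mathcal G_t]$ in $(\mathcal G_t)$. If $S'_n=0$, then $\Gamma[S](S')=\E\sum_{t\le n}(S'_{t-1}-S'_t)R_t$ is the reward of a randomized stopping time. Its supremum is $\E V_0$ over all such $S'$, and $\E W_0$ over $\Sigma$.

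The first part of \eqref{labels} puts $R_t$ within $\eta$ in $L^1$ of a $\mathcal G_t$-measurable variable. Hence $\|R_t-\E[R_t\mid\mathcal G_t]\|_1\le2\eta$. Next, write $W_{t+1}=w(c_0,\dots,c_{t+1},\xi_0,\dots,\xi_{t+1})$ with $|w|\le C_1$. Then
\[
\E[W_{t+1}\mid\mathcal F_t]=\sum_c\PP(c_{t+1}=c\mid U_t)\int_0^1w(c_0,\dots,c_t,c,\xi_0,\dots,\xi_t,r)\,dr.
\]
By the second part of \eqref{labels}, this is within $C_1\eta$ of a $\mathcal G_t$-measurable variable, hence within $2C_1\eta$ of $\E[W_{t+1}\mid\mathcal G_t]$. The Snell recursions give
\[
\|V_n-W_n\|_1\le2\eta,\qquad \|V_t-W_t\|_1\le2(1+C_1)\eta+\|V_{t+1}-W_{t+1}\|_1.
\]
Finally, setting an arbitrary $S'$ to zero from date $n$ on changes its payoff by at most $2C_1\beta^n$. No deviation therefore gains more than $2(n+1)(1+C_1)\eta+2C_1\beta^n$. Choosing first $n$ and then $\eta$ proves the claim.

\emph{Step 4: recording the atoms and passing to the limit.} Let $S^n$ be given by Step 3 with $\varepsilon=1/n$. To obtain a tame limit, we record at each date what $S^n$ would do after every finite sequence of future atoms.

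By Lusin--Novikov there are Borel maps $a_{t,k}:H^t\to H$, for $t\ge1$ and $k\in\N$, such that every atom of $Q_t(u)$ is one of the $a_{t,k}(u)$. For $u\in H^{t+1}$ and a finite word $w$ over $\N$, define $u\cdot w$ by $u\cdot\emptyset=u$ and $u\cdot(kw)=(u,a_{t+1,k}(u))\cdot w$. Put
\[
\mathcal Y_t=\prod_wK_{t+|w|},\qquad Y^n_t=\big(S^n_{t+|w|}(U_t\cdot w)\big)_w.
\]
The space $\mathcal Y_t$ is compact metrizable, and $Y^n_t$ is a Borel function of $U_t$. The shifts $\sigma_k:\mathcal Y_t\to\mathcal Y_{t+1}$, $(\sigma_ky)_w=y_{kw}$, are continuous, and
\begin{equation}\label{shift}
Y^n_{t+1}=\sigma_kY^n_t\quad\text{on }\{Z_{t+1}=a_{t+1,k}(U_t)\}.
\end{equation}

Let $\mathcal Y$ be the compact set of $(y_t)\in\prod_t\mathcal Y_t$ for which $(y_{t,\emptyset})_t$ is nonincreasing. The laws of $(Z,Y^n)$ on $H^\N\times\mathcal Y$ are tight, so a subsequence converges weakly to some law $P$. Since the first marginal is fixed, expectations converge for every bounded Borel function that is continuous in $y$. Indeed, such a function is a bounded Borel map $H^\N\to C(\mathcal Y)$, which can be approximated in $L^1$ by bounded continuous maps. This is stable convergence \cite{JM}.

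Apply this first to $\varphi(\theta_t)\big(\psi(z_{t+1})-\langle\psi,Q_{t+1}(u_t)\rangle\big)$, with $\varphi,\psi$ bounded and continuous. It shows that, under $P$, the law of $Z_{t+1}$ given $\theta_t$ is $Q_{t+1}(U_t)$. Hence $P=\PP^\Lambda$ for some lottery $\Lambda$. Apply it next to $\operatorname{dist}(y_{t+1},\sigma_ky_t)\one_{\{z_{t+1}=a_{t+1,k}(u_t)\}}$. It shows that \eqref{shift} holds for $Y$, $P$-almost surely. Whenever $z$ is an atom of $Q_{t+1}(u_t)$, we may thus take $\Lambda_{t+1}(\theta_t,z)=\delta_{\sigma_ky_t}$, where $k$ is the least index with $z=a_{t+1,k}(u_t)$. This lottery is tame.

\emph{Step 5: optimality.} Put $S_t=Y_{t,\emptyset}$. Let $\nu$ be its flow, set to zero on histories where $S$ is not nonincreasing, and let $h$ be the advantage of $\nu$ under $\Lambda$. Take continuous functions $\alpha_t:\Theta_t\times[0,1]^{t+1}\to[0,1]$ and put $S'_t=\prod_{r\le t}\alpha_r$. Substituting $Y^n$ for $Y$ turns $S'$ into a strategy of the game without a lottery, which gains at most $1/n$ against $S^n$. The integrands in \eqref{payoff} for $\Gamma[S](S')$ and $\Gamma[S](S)$ are bounded and continuous in $y$. In the limit we obtain $\Gamma[S](S')\le\Gamma[S](S)$ under $P$.

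By approximation in $L^1(P\otimes d\xi)$, this inequality extends to Borel $\alpha_t$. For $\alpha_t=\one_{\{h_t(\theta_t,X_t)>0\}}$, the series in \eqref{gap} vanishes, so $S'$ attains the maximum of $\Gamma[\nu]$ over all admissible flows. Hence $\nu$ is a $\Lambda$-equilibrium.
\end{proof}

\subsection{Existence of strong equilibria}

Say that a function $h'$ \emph{follows} a function $h$ on a set if, on that set,
\[
\{h'>0\}\subset\{h>0\}\quad\text{and}\quad\{h'<0\}\subset\{h<0\}.
\]
In that case, on the same set,
\begin{equation}\label{linear}
(h')^+-h^+=\one_{\{h>0\}}(h'-h).
\end{equation}
The next lemma reduces this relation, for advantage functions, to finitely many linear equations.

\begin{lemma}\label{finite}
Let Assumption \ref{A2} hold with a quasi-analytic weight. Fix a lottery, a flow with advantage $h$, and $s<T$. To each $\theta\in\Theta_s$ one can assign, in a Borel way, a finite list $\mathcal L_s(\theta)$ of pairs $(x,k)\in D\times\N$ with the following properties.
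\begin{enumerate}[(1)]
\item If $k>0$, then $x$ belongs to the interval $J$ of a smooth component.
\item Let $h'$ be the advantage of the same flow under another lottery on the same spaces. If $\partial_x^k(h'_s-h_s)(\theta,x)=0$ for all $(x,k)\in\mathcal L_s(\theta)$, then $h'_s(\theta,\cdot)$ follows $h_s(\theta,\cdot)$ on $D$.
\end{enumerate}
Moreover, $h_s(\theta,\cdot)$ is continuous and nondecreasing on each ordered component, and has finitely many zeros on each smooth component.
\end{lemma}

\begin{proof}
Write $h$ and $h'$ for $h_s(\theta,\cdot)$ and $h'_s(\theta,\cdot)$. We build one list for each component and take their union. On a finite component we list all pairs $(x,0)$.

\emph{Ordered components.} The recursion \eqref{DPh} preserves continuity and monotonicity on $D'$, and so do uniform limits. Hence $h$ and $h'$ are continuous and nondecreasing there. List $(x_-,0)$ and $(x_+,0)$, where
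\[
x_-=\max\{x\in D':h(x)\le0\},\qquad x_+=\min\{x\in D':h(x)\ge0\},
\]
omitting a point if its set is empty. These points are Borel functions of $\theta$. If $h(x)\le0$, then $h'(x)\le h'(x_-)=h(x_-)\le0$. Likewise $h(x)\ge0$ implies $h'(x)\ge0$.

\emph{Smooth components.} Outside $J$ the functions $h$ and $h'$ have the same nonzero sign. On $J$, differentiation under the integral in \eqref{DP} bounds their $n$-th derivatives by $(1+C_1)A^{n+1}M_n$. Since $J$ contains a decided state, $h$ is not identically zero on $J$. By the Denjoy--Carleman theorem its zeros have finite order, so they are isolated and finite in number. Let $x_1,\dots,x_p$ be these zeros, repeated according to their order, and put $\omega(x)=\prod_{i\le p}(x-x_i)$. The quotient $h/\omega$ extends to a continuous function without zeros, so
\[
c=\min_J|h/\omega|>0.
\]

Let $a=\min J$. Let $\mathcal B_n$ be the set of $\delta\in C^\infty(J)$ such that $|\delta^{(k)}|\le2(1+C_1)A^{k+1}M_k$ for all $k$, and $\delta^{(k)}(a)=0$ for $k\le n$. By Arzel\`a--Ascoli these sets are compact in $C^\infty(J)$. They decrease, and by the Denjoy--Carleman theorem their intersection is $\{0\}$. Hence there is a least $n$ with
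\[
\sup_{\delta\in\mathcal B_n}\|\delta^{(p)}\|_\infty<c.
\]
List the pairs $(a,k)$ with $k\le n$, and the pairs $(x_i,k)$ with $k$ less than the order of $x_i$.

If $\delta=h'-h$ satisfies the listed equations, then $\delta\in\mathcal B_n$, and $\delta$ vanishes at $x_1,\dots,x_p$ counted with multiplicity. The remainder formula for Hermite interpolation gives, on $J$,
\[
|\delta(x)|\le\frac{\|\delta^{(p)}\|_\infty}{p!}|\omega(x)|\le c|\omega(x)|\le|h(x)|.
\]
This also holds when $p=0$. Thus $h'=h+\delta$ follows $h$.

It remains to check measurability. The integer $A$, and hence $J$, is constant on each of countably many Borel sets. The derivatives of $h$ are jointly Borel, as limits of difference quotients. By Lusin--Novikov the zeros, and then their orders, are Borel in $\theta$. The number $c$ is an infimum over the rational points of $J$ which are not zeros. Finally, $n$ is a Borel function of $(A,p,c)$.
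\end{proof}

\begin{proposition}\label{remove}
Let $\Lambda$ be a tame lottery, let $\nu$ be a $\Lambda$-equilibrium, and let $t\in\N$. If $t\ge1$, suppose that Assumption \ref{A2} holds with a quasi-analytic weight. Then there is a Borel map $y^*:\Theta_{t-1}\times H\to\mathcal Y_t$ such that $\nu$ is also a $\Lambda'$-equilibrium, where $\Lambda'$ is obtained from $\Lambda$ by replacing $\Lambda_t$ with $\delta_{y^*}$.
\end{proposition}

\begin{proof}
Primes refer to $\Lambda'$. The maps $\nu_s:\Theta_s\to\mathcal M$ are kept unchanged. Whatever $y^*$ is, the law of $\theta_{t-1}$ is unchanged. Also, $v'_s=v_s$ and $h'_s=h_s$ everywhere for $s\ge t$, since these functions involve only the kernels after date $s$.

Let $B$ be the Borel set of infinite histories on which \eqref{constraint} or \eqref{slack} fails at some date, with \eqref{slack} written for the old advantage $h$. Then $\PP^\Lambda(B)=0$. The function $\chi=\E_t\one_B$ on $\Theta_t$ is the same for both lotteries, and it vanishes $\PP^\Lambda$-almost surely.

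If $t=0$, use Jankov--von Neumann to choose $y^*$ with $\chi(z,y^*(z))=0$ for $Q_0$-almost every $z$. Then $\PP^{\Lambda'}(B)=0$ and $h'=h$, so Lemma \ref{verification} concludes. Assume from now on that $t\ge1$.

\emph{Step 1: choice of $y^*$.} Put $\mathcal C_s=\{x\in D_s:h_s(\theta_s,x)>0\}$. For $s<t$, define functions $\psi_s$ on $\Theta_t\times E$ by
\[
\psi_{t-1}=\pi_tv_t,\qquad \psi_{s-1}=\pi_s(\one_{\mathcal C_s}\psi_s)\quad(1\le s<t).
\]
The kernels act on the state variable, with $\theta_t$ held fixed. Each $\psi_s$ is the image under $\pi_{s+1}$ of a function bounded by $C_1$. For $s<T$ it is therefore smooth on the intervals $J$ of date $s$, with $k$-th derivative bounded by $C_1A_s(u_s)^{k+1}M_k$.

Take the lists $\mathcal L_s$ of Lemma \ref{finite}, with $\mathcal L_s$ empty for $s\ge T$. Consider the functions of $\theta_t=(\theta_{t-1},z,y)$ given by
\[
\chi(\theta_t)\qquad\text{and}\qquad\partial_x^k\psi_s(\theta_t,x),\quad s<t,\quad(x,k)\in\mathcal L_s(\theta_s).
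\]
Split $\Theta_{t-1}$ into countably many Borel sets on which the lengths of the lists, the orders $k$ and the integers $A_s$ are constant. On each of these sets, the functions above form a bounded Borel map into a finite-dimensional space. Since $\Lambda$ is tame, Lemma \ref{lyapunov} provides $y^*$ for which their integrals over $(z,y)$ are unchanged, for almost every $\theta_{t-1}$.

The equation for $\chi$ gives $\PP^{\Lambda'}(B)=0$. With $\Delta_s=\E'_{t-1}\psi_s-\E_{t-1}\psi_s$, the other equations say that almost surely
\begin{equation}\label{match}
\partial_x^k\Delta_s(\theta_{t-1},x)=0,\qquad s<t,\quad(x,k)\in\mathcal L_s(\theta_s).
\end{equation}
For $1\le s<t$, both $\pi_s$ and $\mathcal C_s$ depend only on $\theta_{t-1}$. Fubini's theorem therefore gives
\begin{equation}\label{transport}
\Delta_{s-1}=\pi_s(\one_{\mathcal C_s}\Delta_s).
\end{equation}

\emph{Step 2: the earlier decisions remain optimal.} We prove, by backward induction on $s<t$, that for almost every $\theta_s$,
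\begin{equation}\label{induction}
h'_s-h_s=\E_s\Delta_s\ \text{ on }E,\qquad h'_s\text{ follows }h_s\ \text{ on }D_s.
\end{equation}
Note that $\E_s$ and $\E'_s$ agree on functions of $\theta_{t-1}$.

At any $s$, the first assertion implies the second. Indeed, $\mathcal L_s$ depends only on $\theta_s$, and the derivative bounds of Step 1 allow differentiation under $\E_s$. By \eqref{match}, for almost every $\theta_s$ the difference $h'_s-h_s$ satisfies all the equations in $\mathcal L_s(\theta_s)$. Lemma \ref{finite} then applies. For $s\ge T$ the second assertion is empty.

For $s=t-1$, the first assertion is \eqref{DP} together with $v'_t=v_t$. Suppose that \eqref{induction} holds at some $s\ge1$. By \eqref{linear}, for almost every $\theta_s$,
\[
v'_s-v_s=\one_{\mathcal C_s}(h'_s-h_s)=\one_{\mathcal C_s}\E_s\Delta_s\quad\text{on }E.
\]
The exceptional set does not depend on $x$. By \eqref{DP} and \eqref{transport}, for almost every $\theta_{s-1}$,
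\[
h'_{s-1}-h_{s-1}=\E_{s-1}\big[\pi_s(\one_{\mathcal C_s}\E_s\Delta_s)\big]=\E_{s-1}\Delta_{s-1}\quad\text{on }E.
\]
This completes the induction.

Thus, $\PP^{\Lambda'}$-almost surely, $\nu$ satisfies \eqref{constraint}, it satisfies \eqref{slack} for $h$, and $h'_s$ follows $h_s$ on $D_s$ for every $s$. Hence $\nu$ satisfies \eqref{slack} for $h'$, and it is a $\Lambda'$-equilibrium by Lemma \ref{verification}.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, with $T$ finite or infinite.
\begin{enumerate}[(1)]
\item If Assumption \ref{A2} holds with a quasi-analytic weight, then a strong equilibrium exists. No further condition is placed on the common noise.
\item Suppose in addition that the measures $m_0^*(u;\cdot)$ and $\pi_t(x,u;\cdot)$, $1\le t<T$, have no atoms, and that $\ell_t$ is strictly increasing on the ordered components for $t<T$. Then every strong equilibrium is generated, through \eqref{occupation}, by the optimal strict stopping time
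\[
\tau=\inf\{t:X_t\notin D_t\ \text{ or }\ h_t(U_t,X_t)\le0\}.
\]
\item If $Q_t(U_{t-1})$ is almost surely purely atomic for every $t\ge1$, then a strong equilibrium exists without Assumption \ref{A2}.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $(\Lambda,\nu)$ from Proposition \ref{lottery}, and apply Proposition \ref{remove} successively at $t=0,1,2,\dots$. Each replacement preserves tameness. Let $\Lambda^n$ be the lottery obtained after date $n$, so that $\nu$ is a $\Lambda^n$-equilibrium. Let $\Lambda^\infty$ consist of all the Dirac kernels constructed. Denote the corresponding advantages by $h^n$ and $h^\infty$.

The lotteries $\Lambda^n$ and $\Lambda^\infty$ agree up to date $n$, so they give $\theta_n$ the same law. In particular, \eqref{constraint} holds under $\Lambda^\infty$. Their values at date $n$ differ by at most $2C_1\beta^n$, so \eqref{DP} gives $|h_s^n-h_s^\infty|\le2C_1\beta^n$ for $s<n$. Using \eqref{slack} for $\Lambda^n$, we obtain
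\[
\E^{\Lambda^\infty}\big[\langle(h_s^\infty)^-,m_s\rangle+\langle\one_{D_s}(h_s^\infty)^+,\mu_s\rangle\big]\le2C_1\beta^n.
\]
Letting $n\to\infty$ shows that $\nu$ is a $\Lambda^\infty$-equilibrium. Under $\Lambda^\infty$, the history $\theta_t$ is a Borel function of $U_t$. Substituting this function into $\nu_t$ gives a strong equilibrium.

(2) On an ordered component, \eqref{DPh} shows that $h_t$ is strictly increasing. Together with Lemma \ref{finite}, this shows that $h_t$ has finitely many zeros in $D$ for $t<T$. The measure $\rho_t$ has no atoms, so \eqref{constraint} and \eqref{slack} force $m_t=\one_{D_t\cap\{h_t>0\}}\rho_t$. By induction on $t$, this is the flow generated by $\tau$. Optimality follows from \eqref{gap}.

(3) Take $(\Lambda,\nu)$ from Proposition \ref{lottery}, and apply Proposition \ref{remove} at $t=0$ only. For $t\ge1$, the variable $Z_t$ is almost surely an atom of $Q_t(U_{t-1})$. By tameness, $Y_t$ is almost surely a Borel function of $(\theta_{t-1},Z_t)$. Hence $\theta_t$ is almost surely a Borel function of $U_t$, and we conclude as in (1).
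\end{proof}

With $H$ and $T$ finite, part (3) gives the existence theorems of \cite[Section 2]{DLT}, for one or several populations.

\subsection{Approximate equilibria for $N$ players}

The approximation result of \cite{DLT} extends to the present setting, by the same law of large numbers argument. Build the states $X^1,\dots,X^N$ from $Z$ and independent copies $\xi^i$ of $\xi$. Give each player further independent variables $\zeta^i_t$, uniform on $[0,1)$. Player $i$ chooses a stopping time $\tau^i\le\inf\{t:X_t^i\notin D_t\}$ of the filtration generated by $Z$ and all the $\xi^j$ and $\zeta^j$. The rewards are evaluated at
\[
\nu^N_t=\frac1N\sum_{j=1}^N\big(\one_{\{t<\tau^j\}}\delta_{X^j_t},\ \one_{\{t=\tau^j\}}\delta_{X^j_t}\big).
\]
Given a strong equilibrium $\nu$, let $\alpha_t(u,x)$ be a jointly Borel version of $dm_t/d(m_t+\mu_t)$ vanishing outside $D_t$. Put $\tau^i=\inf\{t:\zeta^i_t\ge\alpha_t(U_t,X^i_t)\}$. In case (2) of Theorem \ref{main}, $\alpha_t$ can be taken to be an indicator, and no randomization is involved.

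\begin{proposition}
Let Assumption \ref{A1} hold and let $\nu$ be a strong equilibrium. For every $\varepsilon>0$ and all large $N$, no player gains more than $\varepsilon$ by deviating from $(\tau^1,\dots,\tau^N)$.
\end{proposition}

\begin{proof}
Let $d$ be the sum of the bounded Lipschitz distances on the two factors of $\mathcal M$. Given $Z$, the pairs $(X^i,\tau^i)$ are independent and identically distributed, with occupation measures $\nu_t$. Hence $d(\nu^N_t,\nu_t)\to0$ almost surely. A deviation by one player, say the first, moves $\nu^N_t$ by at most $2/N$. Let $e_{N,t}$ be the supremum of
\[
|f_t(X^1_t,U_t,\nu')-f_t(X^1_t,U_t,\nu_t)|+|g_t(X^1_t,U_t,\nu')-g_t(X^1_t,U_t,\nu_t)|
\]
over the open ball $d(\nu',\nu_t)<d(\nu^N_t,\nu_t)+3/N$. It is measurable by separability, bounded by $2C\beta^t$, and tends to zero almost surely. Thus $e_N=\sum_t\E e_{N,t}\to0$.

For any stopping time $\tau$ of player 1, the flow $\nu^\tau$ defined by \eqref{occupation} belongs to $\mathcal R$, because the private variables are independent of $Z$ and across dates. The payoff of $\tau$ is within $e_N$ of $\Gamma[\nu](\nu^\tau)$, and $\tau^1$ maximizes the latter. A deviation therefore gains at most $2e_N$.
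\end{proof}

\section{Applications to entry and exit under continuous shocks}\label{applications}

\subsection{Gaussian private shocks}

Let $E=\R$, let $D$ be a closed interval with nonempty interior, and let
\[
X_t=b_t(X_{t-1},U_t)+\sigma_t(U_t)\varepsilon_t,
\]
where the $\varepsilon_t$ are independent standard Gaussian variables, independent of $(Z,X_0)$.

\begin{corollary}\label{gaussian}
Let Assumption \ref{A1} hold, and suppose that there are $\eta,L>0$ with the following properties.
\begin{enumerate}[(1)]
\item The functions $b_t(\cdot,u)$ and $(f_t-g_t)(\cdot,u,\nu)$ extend holomorphically from $D$ to its $\eta$-neighbourhood in $\mathbb C$, where $|\operatorname{Im}b_t|\le L$ and $|f_t-g_t|\le L$. Also, $\sigma_t\ge1/L$.
\item At each $(t,u)$ with $t<T$, some state of $D\cap[-L,L]$ and all states of $D\setminus[-L,L]$ are decided.
\end{enumerate}
Then a strong equilibrium exists. If the measures $m_0^*(u;\cdot)$ have no atoms, it is generated by a strict stopping time.
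\end{corollary}

\begin{proof}
For Borel $|\varphi|\le1$, the function
\[
\pi_t\varphi(x)=\frac1{\sqrt{2\pi}\,\sigma_t}\int\varphi(y)\exp\Big(-\frac{(y-b_t(x,u))^2}{2\sigma_t^2}\Big)dy
\]
is holomorphic on the same neighbourhood. Its modulus is at most $\exp\big((\operatorname{Im}b_t)^2/(2\sigma_t^2)\big)\le e^{L^4/2}$. By Cauchy's estimates, $D$ is a smooth component for $M_n=n!$ and a large constant $A$. Apply Theorem \ref{main}.
\end{proof}

For example, take $D=[0,\infty)$, $g=0$ and $X_t=\varrho X_{t-1}+Z_t+\varepsilon_t$, where $Z$ is any real process. Let
\[
f_t(x,u,\nu)=\beta^t\Big(p_t(u,\nu)\tanh x-k_t(u,\nu)-\gamma\int e^{-(x-y)^2}m(dy)\Big).
\]
Suppose that the price $p$ and the cost $k$ are nonnegative, uniformly bounded, Borel and continuous in $\nu$, with $\inf p>\sup k+|\gamma|$. Then all large states are decided, and Corollary \ref{gaussian} applies. The dependence of $p$ and $k$ on the population is otherwise arbitrary, and $\gamma$ may have either sign.

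\subsection{The electricity market}

In \cite{DLT}, conventional producers choose when to exit and renewable producers choose when to enter. The costs of the former and the capacity factors of the latter are finite Markov chains, which approximate the CIR and Jacobi diffusions of \cite{ADT}. The carbon price and the hidden scenario take finitely many values. Theorem \ref{main} gives existence without these discretizations of the state and the noise.

Let $T<\infty$. Let $Z$ be any process with values in a Polish space, one coordinate of which is a carbon price $Z^c_t\ge0$. Its law may be a mixture over a continuum of unobserved scenarios, in which case $Q_t$ is the Bayesian predictive law. Let $E=D$ be the disjoint union of $[0,\infty]$ and $[0,1]$. On the first set use the exact CIR transition over one time step, with $\infty$ absorbing, and on the second the exact Jacobi transition. Both kernels are Feller on these compact sets, since the CIR variable tends to infinity in probability with its starting point. Both are stochastically monotone, by the comparison theorem for one-dimensional diffusions.

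Up to positive deterministic factors, the running rewards of the two populations in \cite{DLT} are
\[
\sum_{i\in\{p,o\}}c_iG(P^i_t-x-\tilde\beta Z^c_t)-\kappa_C\qquad\text{and}\qquad\kappa_R-x\sum_{i\in\{p,o\}}c_iP^i_t.
\]
Here $c_i,\tilde\beta\ge0$, and $G$ is continuous, nondecreasing and zero on $[-\infty,0]$. We allow the peak and off-peak prices $P^i_t(u,\nu)\in[0,p_{max}]$ to be any Borel functions that are continuous in $\nu$. The capped merit order price with a continuous, strictly increasing baseline supply is one example.

Within each population, the stopping reward does not depend on $x$. It may be any bounded Borel function of $(u,\nu)$ that is continuous in $\nu$. In particular, the investment cost may fall with installed renewable capacity, which adds a complementarity to the competition through prices.

On both components $\ell_t$ is continuous and nonincreasing. After reversing the order, both are ordered components, so Theorem \ref{main}(1) gives a strong equilibrium. Since $h_t$ is monotone, each population follows a threshold rule, and randomizes only on the interval where $h_t=0$.

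\section{Sharpness of the assumptions}\label{counter}

The following games satisfy the assumptions of \cite{DLT}, except that the noise takes values in $[0,1]$. As in the example of Harris, Reny and Robson \cite{HRR}, private randomization cannot replace a public lottery. Here the noise is atomless, but it cannot supply the lottery either, because infinitely many moments of the outcome are constrained.

\begin{theorem}\label{sharp}
In each case below there is a game with no strong equilibrium, in which $T=2$, the only shock is uniform on $[0,1]$, $g=0$, the data are jointly continuous, and $E=D=[0,1]^d\cup\{*\}$ with $*$ an isolated point.
\begin{enumerate}[(1)]
\item $d=1$, and Assumption \ref{A2} holds with any prescribed weight that is not quasi-analytic.
\item $d=2$, and the square satisfies the conditions on a smooth component with $M_n=n!$, the bounds being imposed on all partial derivatives of order $n$.
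\item $d=1$, and Assumption \ref{A2} holds with $M_n=n!$, except for the existence of a decided state at date $0$.
\end{enumerate}
Consequently, Assumptions \ref{A1} and \ref{A2} guarantee a strong equilibrium if and only if the weight is quasi-analytic.
\end{theorem}

\begin{proof}
\emph{Step 1: the game.} Let $Z_0=Z_2=0$ and let $Z_1$ be uniform. Put $I=[0,1]^d$, and let $m_0^*$ be half the sum of $\delta_*$ and Lebesgue measure on $I$. For $n\ge0$ put
\[
c_n=\frac1{3\,n!},\qquad e_n(y)=\cos((n+1)\pi y_1).
\]
Then $\sum c_n<1$, $\int_Ie_n=0$, and $\int_Ie_ne_k=\frac12\one_{\{n=k\}}$. The state $*$ does not move. From $x\in I$, the next state has density $1+\sum_nc_nx_1^ne_n(y)$ on $I$.

Let $r$ be a continuous function on $I$, to be chosen, and put $\alpha^0=\one_{\{r>0\}}+\frac12\one_{\{r=0\}}$. Define
\[
a(m)=\min(4m(\{*\}),2)-1,\qquad\Phi_0(a)=1+a-a^2,\qquad\Phi_n(a)=a\quad(n\ge1).
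\]
On $[-1,1]$ we have $|\Phi_n|\le5/4$, and $\Phi_n(\pm1)=\pm1$ for all $n$. With $z$ the value of $Z_1$, and $x,y\in I$, the rewards are
\begin{align*}
f_0(x)&=r(x)-2,& f_1(y,z,m)&=2-\sum_nc_ne_n(y)z^n\Phi_n(a(m)),\\
f_0(*)&=1,& f_1(*,z,m)&=\sum_nc_nz^n\Big(\int_Ie_n\,dm-\frac{c_n}4\int_I\alpha^0(x)x_1^n\,dx\Big).
\end{align*}
On $I$ we have $f_1\ge3/4$, so every state of $I$ is decided at date $1$. At date $0$, any $x$ with $r(x)>2$ is decided. The functions $f_1$ and $\pi_t\varphi$, $|\varphi|\le1$, extend from $I$ to entire functions, bounded on compact sets uniformly in the other variables. They therefore satisfy the derivative bounds with $M_n=n!$.

\emph{Step 2: choice of $r$.} In case (2) take $r(x)=6x_2-3$, and in case (3) take $r=0$.

In case (1), the sequence $M_n/M_{n+1}$ is nonincreasing and summable. Hence $(n+1)M_n/M_{n+1}\to0$, and $M_n\ge c\,n!$ for some $c>0$. The bounds of Step 1 thus hold for $(M_n)$ as well. We use \cite[Theorem 1.3.5]{Hor}: if $d_0\ge d_1\ge\dots>0$ is summable, there is a smooth $\psi\ge0$ with integral one, supported in $[0,\sum d_j]$, such that $|\psi^{(n)}|\le2^n/(d_0\cdots d_n)$. Take $d_0=\delta$ and $d_j=\min(\delta,M_{j-1}/M_j)$. The sum tends to zero with $\delta$, and only finitely many terms are truncated. After a translation and multiplication by a constant, we obtain for every $j\ge0$ a nonzero smooth $\psi_j\ge0$, compactly supported in $(2^{-j-1},2^{-j})$, with $|\psi_j^{(n)}|\le2^nM_n$. Put
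\[
r=K\psi_0+\sum_{j\ge1}(-2)^{-j}\psi_j,
\]
with $K$ so large that $\max r>2$. Then $|r^{(n)}|\le(K+1)2^nM_n$, and Assumption \ref{A2} holds.

\emph{Step 3: the advantages.} Suppose that a strong equilibrium exists. We have $h_1=f_1$ and $h_0(*)\ge1$. By \eqref{slack}, all agents at $*$ continue at date $0$, and all remaining agents in $I$ continue at date $1$. Thus $m_0=\frac12(\alpha(x)\,dx+\delta_*)$ for a deterministic Borel function $\alpha:I\to[0,1]$, and
\[
\int_Ie_n\,dm_1=\frac{c_n}4\int_I\alpha(x)x_1^n\,dx.
\]
Write $a(z)=a(m_1(z))$, and put
\[
b_n=\int_I(\alpha-\alpha^0)x_1^n\,dx,\qquad\gamma_n=\int_0^1z^n\Phi_n(a(z))\,dz.
\]
At date $1$ the advantage at $*$ is $w(z)$, and at date $0$ the advantage on $I$ is $h_0(x)=r(x)-q(x_1)$, where
\[
w(z)=\frac14\sum_nc_n^2b_nz^n,\qquad q(s)=\frac12\sum_nc_n^2\gamma_ns^n.
\]
Both $w$ and $q$ are entire. By \eqref{slack}, $(\alpha-\alpha^0)h_0\ge0$ almost everywhere, whereas $(\alpha-\alpha^0)r\le0$ everywhere. Integrating, we get
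\begin{equation}\label{key}
\frac12\sum_nc_n^2b_n\gamma_n\le\int_I(\alpha-\alpha^0)r\,dx\le0.
\end{equation}

\emph{Step 4: contradiction.} If $w$ is not identically zero, it is nonzero almost everywhere, and \eqref{slack} gives $a(z)=\operatorname{sign}w(z)$ almost everywhere. Then $\Phi_n(a)=\operatorname{sign}w$ for all $n$, so $\sum c_n^2b_n\gamma_n=4\int_0^1|w|>0$. This contradicts \eqref{key}. Hence all the $b_n$ vanish.

Now \eqref{key} gives $\alpha=\alpha^0$ almost everywhere on $\{r\ne0\}$. By \eqref{slack} and continuity, $h_0\ge0$ on the closure of $\{r>0\}$, and $h_0\le0$ on the closure of $\{r<0\}$. In each case it follows that $q$ has infinitely many zeros in $[0,1]$.
\begin{enumerate}[(1)]
\item At a boundary point $s_j$ of $\{\psi_j>0\}$ we have $r(s_j)=0$, so $(-1)^jq(s_j)\le0$. Thus $q$ has a zero in each interval $[s_{j+1},s_j]$.
\item The segment $\{x_2=1/2\}$ lies in both closures and $r$ vanishes on it, so $q=0$ on $[0,1]$.
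\item All moments of $\alpha-1/2$ vanish, so $\alpha=1/2$ almost everywhere. By \eqref{slack}, $q=-h_0=0$ almost everywhere.
\end{enumerate}
Therefore $\gamma_n=0$ for all $n$. The equations for $n\ge1$ say that $za(z)$ is orthogonal to all polynomials, so $a=0$ almost everywhere. But then $\gamma_0=\Phi_0(0)=1$, a contradiction.

The last assertion of the theorem follows from case (1) and Theorem \ref{main}(1).
\end{proof}

\appendix
\section{Lyapunov's theorem with a parameter}

We use the Dvoretzky--Wald--Wolfowitz form of Lyapunov's theorem \cite{DWW}. Let $p_0,\dots,p_N\ge0$ be Borel functions on $[0,1]$ with sum one, and let $\varphi_0,\dots,\varphi_N$ be integrable with values in $\R^N$. Then there is a Borel map $\iota:[0,1]\to\{0,\dots,N\}$ with
\[
\int_0^1\varphi_{\iota(r)}(r)\,dr=\int_0^1\sum_ip_i(r)\varphi_i(r)\,dr.
\]
Conditional versions go back to Dynkin and Evstigneev \cite{DE}. We include a proof of the one we need.

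\begin{lemma}\label{lyapunov}
Let $\Theta$, $H$ and $\mathcal Y$ be Polish spaces, $P$ a probability on $\Theta$, and $Q$ a kernel from $\Theta$ to $H$. Let $\Lambda$ be a kernel from $\Theta\times H$ to $\mathcal Y$ which is a Dirac mass whenever $Q(\theta;\{z\})>0$. For every bounded Borel $\varphi:\Theta\times H\times\mathcal Y\to\R^N$ there is a Borel map $y^*:\Theta\times H\to\mathcal Y$ such that, for $P$-almost every $\theta$,
\[
\int\varphi(\theta,z,y^*(\theta,z))\,Q(\theta;dz)=\iint\varphi(\theta,z,y)\,\Lambda(\theta,z;dy)\,Q(\theta;dz).
\]
\end{lemma}

\begin{proof}
On the Borel set where $Q(\theta;\{z\})>0$, let $y^*$ be the point carrying $\Lambda(\theta,z)$. It remains to treat the diffuse part of $Q$. We restrict to the $\theta$ for which this part is nonzero and normalize it, so we may assume that each $Q(\theta)$ has no atoms.

In finite dimension, the mean of a bounded random vector lies in the convex hull of its range. By the theorems of Carath\'eodory and Jankov--von Neumann, there are Borel maps $y_i(\theta,z)$ and Borel probability weights $p_i(\theta,z)$, $0\le i\le N$, such that, $P(d\theta)Q(\theta;dz)$-almost everywhere,
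\[
\int\varphi(\theta,z,y)\,\Lambda(\theta,z;dy)=\sum_ip_i(\theta,z)\,\varphi(\theta,z,y_i(\theta,z)).
\]
Identify $H$ with a Borel subset of $[0,1]$, and let $F(\theta,\cdot)$ be the distribution function of $Q(\theta)$. It maps $Q(\theta)$ to Lebesgue measure, and the quantile function inverts it almost everywhere. Both functions are jointly Borel. Let $\tilde p_i(\theta,r)$ and $\tilde\varphi_i(\theta,r)$ be $p_i$ and $\varphi(\cdot,\cdot,y_i)$ expressed in the variable $r=F(\theta,z)$.

Let $\mathcal I$ be the closed subset of $L^1([0,1])$ formed by the $\{0,\dots,N\}$-valued functions. The map
\[
(\theta,\iota)\longmapsto\int_0^1\Big(\tilde\varphi_{\iota(r)}(\theta,r)-\sum_i\tilde p_i(\theta,r)\tilde\varphi_i(\theta,r)\Big)dr
\]
is Borel in $\theta$ and continuous in $\iota\in\mathcal I$, hence jointly Borel. For each $\theta$ it has a zero, by the Dvoretzky--Wald--Wolfowitz theorem. By Jankov--von Neumann we can select a zero in a Borel way for $P$-almost every $\theta$. Take a jointly Borel version $\iota(\theta,r)$ of this selection, with values in $\{0,\dots,N\}$. Then $y^*(\theta,z)=y_{\iota(\theta,F(\theta,z))}(\theta,z)$ has the required property.
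\end{proof}

\end{document}
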